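# Gate and Wire Sizing Under Exact Threshold-Crossing Delay: Convexity for Point-to-Point Nets and Hardness Beyond Them

Claude

*Autonomous unpublished manuscript*

***Abstract*— Global optimality in gate and wire sizing has depended on replacing delay by a formula, such as the Elmore delay or a fitted posynomial. We show that for a broad class of circuits no formula is needed: the threshold-crossing time obtained by solving the differential equations is log-convex in the logarithms of the sizes, even when complete waveforms are propagated from stage to stage. The class includes square-law and alpha-power transistor stacks driving lumped loads, and nonuniform *RC* lines driven through linear resistances and observed at their far ends. Capacitances are linear and grounded. Short-circuit current and capacitance inside a stack are not modeled. For this class, area minimization under a delay bound is a convex program. For switch-level circuits with arbitrary *RC* trees and delay bound $A_0$, we give a polynomial-time algorithm whose area is within $1+\varepsilon$ of optimal and whose true 50% delay is at most $(1+\varepsilon)(A_0+5\Delta)$. Here $\Delta$ involves only side branches and is zero for point-to-point nets. Unless P = NP, a loss proportional to $\Delta$ is unavoidable, even if every net has at most one wire segment.**

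***Index Terms*—Convexity, gate sizing, Lagrangian relaxation, *RC* trees, waveform propagation, wire sizing.**

## I. Introduction

The delay of a digital circuit is the time at which an output voltage crosses a threshold. This time is defined implicitly by differential equations and rarely has a closed form. Sizing algorithms with optimality guarantees have therefore optimized a substitute for it.

Fishburn and Dunlop [10] observed that the Elmore delay is a posynomial in the sizes, and Sapatnekar *et al.* [20] solved the resulting convex program. Chen, Chu, and Wong [6] used Lagrangian relaxation to size the gates and wires of large circuits optimally under this model. They closed their paper with the challenge of keeping exactness and efficiency under more accurate timing models. Daboul *et al.* [8] later proved running time bounds for gate sizing with convex delay models.

Work on accuracy has taken two directions. The first uses better convex substitutes, such as fitted generalized posynomials [5], [13], or the dominant time constant of Vandenberghe *et al.* [22]. The solution is then optimal for the substitute. The second combines nonlinear programming with accurate delay calculation [16] or circuit simulation [7], without a guarantee of global optimality. We know of no earlier convexity theorem for the simulated delay of multistage circuits.

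In this paper, we work with the crossing time itself and prove three results.

1) *The exact delay is convex after the usual change of variables* (Theorem 1). This holds for acyclic networks of nonlinear MOS stages with lumped loads and of linearly driven point-to-point *RC* lines, under the assumptions of Section II. Internal waveforms are not approximated by ramps or summarized by slews. Every local optimum is global, and polynomially many simulations determine an optimum to any number of digits (Theorem 2).

2) *Arbitrary trees can be handled with an explicit loss.* For the switch-level circuits of [6], with the true 50% delay in place of the Elmore delay, we exceed the delay bound by at most $5\Delta$, up to arbitrarily small relative errors in area and delay (Theorem 3). The quantity $\Delta$ sums resistance–capacitance products inside side branches. If all nets are point-to-point, then $\Delta=0$ and the Lagrangian relaxation of [6] is exact for the true delay (Theorem 4).

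3) *The loss has the right order.* For some constant $c>0$, it is NP-hard to come within a factor $1+c$ in area and an additive $c\Delta$ in delay (Theorem 5). A wire with a receiver at each end is enough to cause this.

The main idea is to track a property of the whole waveform: the logarithm of the voltage is concave jointly in the logarithms of time and of the sizes. We show that nonlinear stages and *RC* lines preserve this property.

Several ingredients come from elsewhere. For nonlinear stages we adapt the parametrization of Henstock and Macbeath [12], familiar from proofs of the Prékopa–Leindler inequality, to a differential equation. Keller-Ressel *et al.* [14] prove a different convexity principle for differential equations, which concerns convex right-hand sides and dependence on initial values. Yu [23] showed that the distribution function of a weighted sum of independent exponential variables is log-concave and Schur-concave in the logarithms of the weights. That is essentially the case of a step applied to decoupled *RC* sections. To treat a line, whose sections load one another, we combine his symmetry argument with the compound matrix technique for singular values [4].

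Section II describes the circuit model. Section III proves convexity, and Section IV treats general trees. Section V gives extensions, including timing yield.

## II. Preliminaries

Let $\boldsymbol x=(x_1,\dots,x_n)$ be the vector of sizes, all positive. For nonnegative vectors $p_0,p_1$ and $0<\theta<1$, write $p_\theta=p_0^{1-\theta}p_1^{\theta}$, taken componentwise. A nonnegative function $f$ is *g-concave* (geometrically concave) if

$$f(p_\theta)\ge f(p_0)^{1-\theta}f(p_1)^{\theta}$$

always holds, and *g-convex* if the reverse inequality always holds. For positive values and arguments, this means that $\log f$ is concave, or convex, in $\log p$.

We use the following elementary rules.

- Posynomials are g-convex. So are sums and maxima of g-convex functions.
- Products and minima of g-concave functions are g-concave.
- A g-concave function stays g-concave when g-concave functions are substituted for arguments in which it is nondecreasing, and g-convex functions for arguments in which it is nonincreasing.
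- The function $(a-c)_+=\max(a-c,0)$ is g-concave in $(a,c)$, by Hölder's inequality.

The supply voltage is normalized to 1. A *waveform* $V(t,\boldsymbol x)\in[0,1]$, defined for $t>0$ and nondecreasing in $t$, is the fraction of a transition completed at time $t$. Rising and falling transitions have separate waveforms. A waveform is *regular* if it is g-concave in $(t,\boldsymbol x)$. A step at a fixed time $t_0\ge0$ is regular, and so is the ramp $\min(1,(t-t_0)_+/t_r)$.

An *RC tree* has a voltage source at its root and nodes $1,\dots,q$. Node $j$ has a resistance $R_j$ to its parent and a capacitance $C_j$ to ground, both positive posynomials in $\boldsymbol x$. Node 1 is the only child of the root, so $R_1$ is the driver resistance. An *RC line* is an *RC* tree that is a path.

A *circuit* is an acyclic network of the following blocks, with regular waveforms at its primary inputs. Below, $\boldsymbol u=(u_1,\dots,u_k)$ denotes the input waveforms of a block.

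1) *Static block:* The output is $\varphi(\boldsymbol u)$, where $\varphi:[0,1]^k\to[0,1]$ is nondecreasing and g-concave. One example is $\min_j u_j$, the latest-arrival envelope of static timing analysis. Another is the *switch*, which outputs 1 if $\min_j u_j\ge1/2$ and 0 otherwise.

2) *Nonlinear stage:* The output solves

$$\frac{dV}{dt}=F(\boldsymbol u,V,\boldsymbol x),\qquad V(0)=0. \tag{1}$$

The function $F$ must be *admissible*: continuous, nonnegative, nondecreasing in $\boldsymbol u$, nonincreasing in $V$, zero at $V=1$, and g-concave in $(\boldsymbol u,V,\boldsymbol x)$.

3) *Line:* The input waveform is the source voltage of an initially discharged *RC* line. The output is the voltage at the far end.

A block output may feed any number of blocks. Their input capacitances are included in the load of the driving block, which is how the sizes of different gates interact. We call such connections *point-to-point*, since all receivers of a net share one electrical node.

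Section III-C shows that a transistor stack with a lumped load is a nonlinear stage. A gate driving a line is represented by a time-varying source behind a linear resistance, as in [9]. Here the source may be the output of any block. The model omits coupling capacitance, capacitance inside a stack, and current through the opposing transistor network.

The *switch-level circuits* of Section IV use the components of [6]. Each gate is a switch that applies a unit step behind a resistance $\hat r_i/x_i$, and has pin capacitance $\hat c_ix_i+f_i$. Each wire segment is a $\pi$-section with resistance $\hat r_i/x_i$ and capacitance $\hat c_ix_i+f_i$. Input drivers apply steps at time 0 behind fixed resistances, and output loads are fixed. All coefficients are positive rationals. In these circuits, a net may be any *RC* tree with sinks at any of its nodes.

## III. Minimizing Total Area With Point-to-Point Nets

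We first state the problem. Sections III-B to III-D then show that every block preserves regularity, and Section III-E gives the algorithmic consequence.

### A. Problem Formulation

The *crossing time* of a waveform at level $\ell\in(0,1)$ is $\inf\{t:V(t,\boldsymbol x)\ge \ell\}$. The delay $T(\boldsymbol x)$ is the largest crossing time at level $1/2$ among the primary outputs. We assume that it is positive and finite. Given positive area coefficients $\alpha_i$, positive size bounds, and a delay bound $A_0$, the primal problem is

$$\mathcal{PP}:\quad\begin{aligned}&\text{Minimize}&&\sum_{i=1}^n\alpha_ix_i\\&\text{Subject to}&&T(\boldsymbol x)\le A_0\\&&&L_i\le x_i\le U_i,\quad i=1,\dots,n.\end{aligned}$$

Its optimal value is denoted by OPT. A *sizing* is a vector within the size bounds.

### B. Propagation Through a Nonlinear Stage

Equation (1) has a Lipschitz solution by Carathéodory's theorem. The solution is unique because $F$ is nonincreasing in $V$, and it is a waveform. It satisfies (1) in the classical sense wherever $\boldsymbol u$ is continuous, hence at all but countably many times.

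*Lemma 1:* If the inputs of a nonlinear stage are regular, so is its output.

*Proof:* Fix $(t_0,\boldsymbol x_0)$, $(t_1,\boldsymbol x_1)$, and $\theta$. Let $b_j=V(t_j,\boldsymbol x_j)$ and $b=b_0^{1-\theta}b_1^\theta$. We must show that $V(t_\theta,\boldsymbol x_\theta)\ge b$, and may assume $b>0$.

For $0<s\le1$ and $j=0,1$, let $\gamma_j(s)$ be the first time at which $V(\cdot,\boldsymbol x_j)$ equals $sb_j$. Put $\gamma=\gamma_0^{1-\theta}\gamma_1^\theta$. These three functions are positive and strictly increasing, and $\gamma(1)\le t_\theta$. For almost every $s$, therefore, they are differentiable at $s$, and (1) holds classically at each of the three times for the corresponding size vector.

Consider such an $s$. Differentiating $V(\gamma_j(s),\boldsymbol x_j)=sb_j$ gives

$$F_j\,\gamma_j'=b_j,\qquad\text{where } F_j=F\big(\boldsymbol u(\gamma_j,\boldsymbol x_j),sb_j,\boldsymbol x_j\big).$$

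By the arithmetic–geometric mean inequality,

$$\gamma'=\gamma\left((1-\theta)\frac{\gamma_0'}{\gamma_0}+\theta\frac{\gamma_1'}{\gamma_1}\right)\ge(\gamma_0')^{1-\theta}(\gamma_1')^{\theta}.$$

The inputs are regular, and $F$ is g-concave and nondecreasing in $\boldsymbol u$. Hence

$$F\big(\boldsymbol u(\gamma,\boldsymbol x_\theta),sb,\boldsymbol x_\theta\big)\ge F_0^{1-\theta}F_1^\theta .$$

Multiplying the last two inequalities yields

$$F\big(\boldsymbol u(\gamma,\boldsymbol x_\theta),sb,\boldsymbol x_\theta\big)\,\gamma'\ge b. \tag{2}$$

Let $w(s)=V(\gamma(s),\boldsymbol x_\theta)$ and $w(0)=0$. This function is nondecreasing. Since $F$ is nonincreasing in $V$, (1) and (2) show that $w'(s)\ge b$ for almost every $s$ with $w(s)<sb$.

Let $s^*=\sup\{s\in[0,1]:w(s)\ge sb\}$. Monotonicity of $w$ gives $w(s^*)\ge s^*b$, and then

$$w(1)\ge w(s^*)+\int_{s^*}^1w'(s)\,ds\ge b.$$

Thus $V(t_\theta,\boldsymbol x_\theta)\ge w(1)\ge b$. □

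### C. MOS Gates

A transistor of width $w$, gate overdrive $g$, and drain–source voltage $d$ carries a current $wJ(g,d)$. We call $J\ge0$ a *valid device law* if it is continuous, g-concave, nondecreasing in both arguments, and zero when $g=0$ or $d=0$.

The classical laws are valid. Up to a constant factor, they have the form

$$J(g,d)=g^{a}\,\psi\!\left(\frac{d}{\kappa g^{b}}\right),\qquad 0<b\le a,\quad\kappa>0.$$

The square law [21] has $a=2$ and $b=\kappa=1$, with $\psi(y)=2y-y^2$ for $y\le1$ and $\psi(y)=1$ beyond. The alpha-power law [19] has $b=a/2$ and $\psi(y)=\min(y,1)$. In both cases $\psi$ is bounded, and $\log\psi(e^s)$ is concave with slope in $[0,1]$. So $\log J$ is concave and nondecreasing in $(\log g,\log d)$, and $J$ extends continuously by zero. This covers the cutoff, linear, and saturation regions together.

Consider $k$ transistors in series, numbered from the supply rail. They drive a capacitance $C$, possibly through a series resistance $\rho$. The widths $w_j$ are monomials in $\boldsymbol x$. The capacitance $C$ and the threshold voltages $V_{T,j}$ are posynomials, and $\rho$ is a posynomial or zero.

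Measured from the rail, the gate voltages are $u_j$ and the load voltage is $1-V$. The current $I$ and the drops $d_j\ge0$ satisfy

$$I=w_jJ_j\Big(\big(u_j-V_{T,j}-\textstyle\sum_{l<j}d_l\big)_+,\ d_j\Big),\qquad j=1,\dots,k, \tag{3}$$

$$\textstyle\sum_jd_j+\rho I+V=1. \tag{4}$$

The load obeys $C\,dV/dt=I$.

*Lemma 2:* If all $J_j$ are valid, then (3) and (4) determine a unique current $I(\boldsymbol u,V,\boldsymbol x)$, and $F=I/C$ is admissible.

*Proof:* If $V=1$, all drops and the current are zero. Otherwise, consider the simplex of all ways to divide $1-V$ among the series elements, including the resistor if present. The current of each element is a continuous nonnegative function on this simplex, and it vanishes when the drop of that element is zero. At every point, therefore, some element with positive drop carries the largest current. Apply the Knaster–Kuratowski–Mazurkiewicz lemma to the closed sets on which a given element carries the largest current. It gives a point where all currents agree, which is a solution $(I^*,d^*)$.

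Now replace "$=$" by "$\le$" in (3) and (4). We claim that $I^*$ is the largest current in this relaxed system. Suppose that $(I,d)$ satisfies it with $I>I^*$. If $d_l\ge d_l^*$ for all $l<j$, then transistor $j$ has no more overdrive under $d$ than under $d^*$. It must support a larger current, so $d_j>d_j^*$. By induction this holds for all $j$, contradicting the relaxed form of (4).

The claim shows that the current is unique, nondecreasing in $\boldsymbol u$, and nonincreasing in $V$. It is continuous because solutions are locally bounded and limits of solutions are solutions.

Finally, the right side of (3) is g-concave in $(\boldsymbol u,d,\boldsymbol x)$, and the left side of (4) is g-convex. The geometric interpolation of two solutions $(I,d,\boldsymbol u,V,\boldsymbol x)$ therefore satisfies the relaxed system. By the claim, $I(\boldsymbol u,V,\boldsymbol x)$ is g-concave. So is $I/C$. □

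The lemma allows several inputs to switch together, and it allows each transistor its own size.

### D. RC Lines

We prove the next three lemmas for trees, because Section IV needs them in that generality.

Let $R$ and $C$ be the diagonal matrices of the resistances and capacitances of an *RC* tree, and let $G$ be its nodal conductance matrix. Let $M_{ji}=1$ if $R_i$ lies on the path from the root to node $j$, and $M_{ji}=0$ otherwise. Then $G^{-1}=MRM^{\mathsf T}$. The *time constants* $\tau_1\ge\dots\ge\tau_q>0$ are the eigenvalues of $G^{-1}C$. Equivalently, they are the squared singular values of $C^{1/2}MR^{1/2}$.

For a node $k$, let $P_k$ be its path from the root. Define its *side-branch term* by

$$S_k=\sum_{j\notin P_k}C_j\cdot(\text{resistance between node } j \text{ and } P_k).$$

At the far end of a line, $S_k=0$. The following factorization is classical.

*Lemma 3:* The transfer function from the source to node $k$ is

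$$H_k(s)=\frac{\prod_i(1+s\sigma_i)}{\prod_{j=1}^q(1+s\tau_j)},$$

where $\sigma_i>0$ and $\sum_i\sigma_i=S_k$. At the far end of a line, the numerator is 1.

*Proof:* The function $H_k(s)$ is $1/R_1$ times the $(k,1)$ entry of $(G+sC)^{-1}$. There is only one path from node 1 to node $k$. The corresponding cofactor is therefore the product of the conductances on that path times $\det(G'+sC')$, where the primes denote restriction to the nodes outside $P_k$.

Since $H_k(0)=1$, the formula follows, with $\sigma_i$ the eigenvalues of $(G')^{-1}C'$. The matrix $G'$ is the conductance matrix of the side branches when $P_k$ is grounded. It is positive definite, and the diagonal entries of its inverse are the resistances to $P_k$. Taking the trace gives $S_k$. □

The smaller time constants need not be g-convex individually. Their leading products are.

*Lemma 4:* For each $p\le q$, the product $\tau_1\cdots\tau_p$ is g-convex in $\boldsymbol x$.

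*Proof:* Fix a real matrix $N$. For positive diagonal matrices $A$ and $B$, the spectral norm $\|ANB\|$ is nondecreasing in their entries. We show that it is also g-convex in them. Given $(A_0,B_0)$ and $(A_1,B_1)$, put $N_0=A_0NB_0$, $A=A_1A_0^{-1}$, and $B=B_1B_0^{-1}$. Then

$$\|A^{1/2}N_0B^{1/2}\|^2=\text{spectral radius of }N_0^{\mathsf T}AN_0B\le\|N_0\|\,\|AN_0B\|.$$

This is the required inequality for $\theta=1/2$. Continuity gives it for all $\theta$.

Now $\sqrt{\tau_1\cdots\tau_p}$ is the norm of the $p$th compound matrix of $C^{1/2}MR^{1/2}$ [4]. That compound equals $ANB$, where $N$ is the compound of $M$. The matrices $A$ and $B$ are diagonal, and their entries are square roots of products of $p$ capacitances or $p$ resistances. These entries are g-convex in $\boldsymbol x$, which proves the lemma. □

*Lemma 5:* If a regular waveform $u$ passes through the filter $\prod_j(1+s\tau_j(\boldsymbol x))^{-1}$ of an *RC* tree, the result is regular.

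*Proof:* First regard $\boldsymbol\tau$ as a vector of free positive variables, and let $\Phi(t,\boldsymbol x,\boldsymbol\tau)$ be the output. One factor of the filter solves $V'=(u-V)/\tau_j$. Its input is nondecreasing, so $V\le u$, and the equation can be written as $V'=(u-V)_+/\tau_j$. This is a nonlinear stage with size vector $(\boldsymbol x,\boldsymbol\tau)$. Applying Lemma 1 $q$ times shows that $\Phi$ is g-concave in $(t,\boldsymbol x,\boldsymbol\tau)$.

Extend $u$ by zero to $t\le0$, and let $E_j$ be independent exponential variables of mean 1. Then

$$\Phi(t,\boldsymbol x,\boldsymbol\tau)=\mathbb E\,u\Big(t-\sum_j\tau_jE_j,\ \boldsymbol x\Big).$$

So $\Phi$ is also symmetric and nonincreasing in $\boldsymbol\tau$.

Let $\bar{\boldsymbol\tau}=\boldsymbol\tau(\boldsymbol x_0)^{1-\theta}\boldsymbol\tau(\boldsymbol x_1)^\theta$, whose entries are in nonincreasing order. Lemma 4 says that $\log\boldsymbol\tau(\boldsymbol x_\theta)$ is weakly majorized by $\log\bar{\boldsymbol\tau}$. It is therefore componentwise at most some convex combination of permutations of $\log\bar{\boldsymbol\tau}$ [15]. Monotonicity, symmetry, and g-concavity of $\Phi$ give

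$$\begin{aligned}\Phi(t_\theta,\boldsymbol x_\theta,\boldsymbol\tau(\boldsymbol x_\theta))&\ge\Phi(t_\theta,\boldsymbol x_\theta,\bar{\boldsymbol\tau})\\&\ge\Phi(t_0,\boldsymbol x_0,\boldsymbol\tau(\boldsymbol x_0))^{1-\theta}\,\Phi(t_1,\boldsymbol x_1,\boldsymbol\tau(\boldsymbol x_1))^{\theta}.\qquad\square\end{aligned}$$

We can now state the main result.

*Theorem 1:* Consider an acyclic circuit of static blocks, nonlinear stages (including the MOS stacks of Lemma 2), and lines, with regular primary inputs. Every waveform in it is regular. Every crossing time, at every level, is g-convex in $\boldsymbol x$ wherever it is finite. In particular, $\mathcal{PP}$ is a convex program in $\log\boldsymbol x$, and each of its local minima is global.

*Proof:* Proceed in topological order. Static blocks preserve regularity by the substitution rule, nonlinear stages by Lemma 1, and lines by Lemmas 3 and 5.

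If a regular waveform is at least $\ell$ at $(t_0,\boldsymbol x_0)$ and at $(t_1,\boldsymbol x_1)$, then it is at least $\ell$ at $(t_\theta,\boldsymbol x_\theta)$. Taking infima over $t_0$ and $t_1$ shows that the crossing time is g-convex. The delay $T$ is a maximum of crossing times, and the area is a posynomial. □

### E. Solving $\mathcal{PP}$

Convexity lets us use a simulator as a black box. Suppose that $\alpha_i,L_i,U_i$, and $A_0$ are rationals of at most $K$ bits. Suppose also that $2^{-K}\le T(\boldsymbol x)\le2^K$ whenever $L_i/2\le x_i\le2U_i$ for all $i$.

*Theorem 2:* For a circuit as in Theorem 1, let $\mathcal{PP}$ be feasible and $0<\varepsilon<1$. A sizing with area at most $(1+\varepsilon)\mathrm{OPT}$ and delay at most $(1+\varepsilon)A_0$ can be computed from approximate evaluations of $T$. The number of evaluations, their precision in bits, and the remaining work are polynomial in $n$, $K$, and $\log(1/\varepsilon)$.

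*Proof:* The function $\log T$ is convex in $\log\boldsymbol x$ and bounded on the enlarged box. It is therefore $2K$-Lipschitz in the maximum norm on the original box. For a trial area $B$, the function

$$\max\Big(\log\frac{T(\boldsymbol x)}{A_0},\ \log\frac{\sum_i\alpha_ix_i}{B}\Big)$$

is convex and Lipschitz in $\log\boldsymbol x$. The ellipsoid method minimizes such a function over a box, from approximate values alone, within the stated bounds [11, Sec. 4.3].

The minimum is nonpositive whenever $B\ge\mathrm{OPT}$. Solve to accuracy $\varepsilon/16$, and accept $B$ if a point of value at most $\varepsilon/4$ is certified. Bisection on $\log B$ yields an accepted $B\le e^{\varepsilon/4}\,\mathrm{OPT}$. The corresponding point has the required area and delay. □

## IV. General *RC* Trees

We now turn to switch-level circuits with arbitrary nets. An *arc* $e$ joins the driver of a net to one of its sinks. Let $D_e(\boldsymbol x)$ be the time at which the step response at that sink reaches $1/2$. Then $T(\boldsymbol x)$ is the largest sum of the $D_e$ along an input–output path.

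Let $S_e$ be the side-branch term of the sink of $e$. Let $\Delta$ be the largest sum of the $S_e$ along a path, with every resistance and capacitance set to its largest allowed value. Note that $S_e$ contains neither the driver resistance nor any resistance on the way to the sink.

### A. A Convex Upper Bound

Let $\hat D_e$ be the 50% time of the step response of the filter in Lemma 5. In other words, we keep all poles of the net and discard its zeros. By Lemma 5, $\hat D_e$ is g-convex. So is the largest path sum $\hat T$ of the $\hat D_e$.

*Lemma 6:* $D_e\le\hat D_e\le D_e+5S_e$.

*Proof:* If $S_e=0$, Lemma 3 gives equality, so let $S_e>0$. The step response at a node of an *RC* tree rises continuously and monotonically from 0 to 1 [18]. It is thus the distribution function of a random variable $X$.

Let $Z=\sum_i\sigma_iE_i$ be independent of $X$, with $\sigma_i$ as in Lemma 3. Then $\mathbb EZ=S_e$. Comparing Laplace transforms shows that $Y=X+Z$ is distributed as $\sum_j\tau_jE_j$. The medians of $X$ and $Y$ are $D_e$ and $\hat D_e$, so $D_e\le\hat D_e$.

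Sums of independent exponential variables have log-concave survival functions [2]. Put $t=D_e$ and $a=2S_e$. Log-concavity and Markov's inequality give, for all $w\ge0$,

$$\Pr(Z>w+a)\le\Pr(Z>w)\Pr(Z>a)\le\tfrac12\Pr(Z>w).$$

Let $\beta=\Pr(Y>t)$, so that $\Pr(X\le t<Y)=\beta-1/2$. Conditioning on $X$, we obtain

$$\Pr(Y>t+a)\le\tfrac12+\tfrac12\big(\beta-\tfrac12\big)=\beta\big(1-\tfrac y2\big),\qquad y=1-\frac1{2\beta}\in[0,\tfrac12].$$

Log-concavity of the survival function of $Y$ now gives

$$\Pr\big(Y>t+\tfrac52a\big)\le\beta\big(1-\tfrac y2\big)^{5/2}\le\beta(1-y)=\tfrac12 .$$

The second inequality holds at $y=0$ and $y=1/2$, and between them by convexity. Hence $\hat D_e\le t+5S_e$. □

*Theorem 3:* For a switch-level circuit with feasible $\mathcal{PP}$ and $0<\varepsilon<1$, a sizing with

$$\sum_i\alpha_ix_i\le(1+\varepsilon)\mathrm{OPT},\qquad T(\boldsymbol x)\le(1+\varepsilon)(A_0+5\Delta)$$

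can be found in time polynomial in the input length and $\log(1/\varepsilon)$. If every net is a line with all its sinks at the far end, then $\Delta=0$.

*Proof:* The proof of Theorem 2 uses no property of the circuit except g-convexity and the bounds on the delay. Apply it to $\hat T$ with delay bound $A_0+5\Delta$. By Lemma 6, an optimal solution of $\mathcal{PP}$ meets this bound, and $T\le\hat T$ everywhere. This gives both inequalities.

It remains to bound and evaluate $\hat D_e$. The traces of $G^{-1}C$ and its inverse show that $|\log\tau_j|$ is polynomially bounded. Since $\tau_1\ln2\le\hat D_e\le2\sum_j\tau_j$, we may take $K$ polynomial.

The $\tau_j$ are eigenvalues of a symmetric matrix and can be computed to the required relative precision in polynomial time. This precision carries over to $\hat D_e$, which is monotone and homogeneous in them. The survival function of $\sum_j\tau_jE_j$ is a row sum of the exponential of a bidiagonal matrix. That exponential is substochastic, so scaling and squaring computes it in polynomial time.

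By log-concavity, the survival function is at least $2^{-(1-\delta)}$ at $(1-\delta)\hat D_e$ and at most $2^{-(1+\delta)}$ at $(1+\delta)\hat D_e$. Bisection with approximate values therefore finds $\hat D_e$ to relative error $\delta$, in time polynomial in the input length and $\log(1/\delta)$. □

### B. Lagrangian Relaxation

The method of [6] also applies to the convex program just solved. As there, the multipliers $\lambda_e\ge0$ form a flow from the inputs to the outputs. Write $|\boldsymbol\lambda|$ for its value. For a delay bound $A$, let

$$L_\lambda(\boldsymbol x)=\sum_i\alpha_ix_i+\sum_e\lambda_e\hat D_e(\boldsymbol x)-|\boldsymbol\lambda|A,$$

and let $Q(\boldsymbol\lambda)$ be the minimum of $L_\lambda$ over all sizings. The *greedy algorithm* visits the components cyclically and minimizes $L_\lambda$ over one size at a time. Each step is now a one-dimensional convex search in $\log x_i$.

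*Theorem 4:* For every flow $\boldsymbol\lambda$, the greedy algorithm converges from any sizing to the unique minimizer of $L_\lambda$. If some sizing has $\hat T<A$, then $Q$ attains its maximum. At any maximizer, the minimizer of $L_\lambda$ is the minimum-area sizing with $\hat T\le A$. When $\Delta=0$ and $A=A_0$, this is the optimum of $\mathcal{PP}$ for the true delay.

*Proof:* The coefficients of $\prod_j(1+s\tau_j)=\det(I+sG^{-1}C)$ are smooth in $\boldsymbol x$, and the leading one is positive. The step response defining $\hat D_e$ is therefore smooth in $(t,\boldsymbol x)$. Its time derivative is positive for $t>0$, so $\hat D_e$ is smooth by the implicit function theorem.

Thus $L_\lambda$ is smooth in $\log\boldsymbol x$. It is strictly convex there, since the $\hat D_e$ are g-convex and all $\alpha_i>0$. Cyclic coordinate minimization of a smooth, strictly convex function on a compact box converges to the minimizer [3, Prop. 2.7.1].

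Next write $\hat T\le A$ as one convex constraint per path. Slater's condition gives optimal path multipliers and no duality gap. Path multipliers add up to a flow with the same Lagrangian, and every flow decomposes into paths. So $Q$ attains the optimal area. At any maximizer, an optimal sizing minimizes $L_\lambda$, and this minimizer is unique. Finally, $\Delta=0$ implies $\hat T=T$ by Lemma 6. □

### C. Hardness

A resistance beyond a sink shields that sink from the capacitance behind it. Raising the resistance makes the near sink faster and the far sink slower. This tradeoff is strictly concave, so it can encode a binary choice.

*Theorem 5:* There is a constant $c>0$ with the following property. Unless P = NP, no polynomial-time algorithm finds, for every feasible switch-level instance, a sizing with area at most $(1+c)\mathrm{OPT}$ and delay at most $A_0+c\Delta$.

This holds even if every net has at most one wire segment. It holds on a family with $A_0/\Delta$ bounded by an absolute constant, and also on a family with $\Delta/A_0$ below any prescribed positive constant.

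*Proof:* Maximum cut on graphs of maximum degree 3 is NP-hard to approximate within some constant factor [1]. Take such a graph with $N$ vertices, $m$ edges, and no isolated vertex. Its maximum cut has at least $m/2\ge N/4$ edges. We measure time in units of $\ln2$.

*Step 1—An ideal circuit.* We first allow zero coefficients. All gates have fixed size. Every resistance, capacitance, and area coefficient that is not mentioned is zero.

For each vertex $v$, take an input driver of resistance 1. A gate $n_v$ is attached directly to its output. A sizable wire of resistance $r_v\in[0,1]$ leads from the same point to a gate $p_v$ with pin capacitance 1. Before the change of time unit, the voltages at the far and near ends are

$$1-e^{-t/(1+r_v)}\qquad\text{and}\qquad1-\frac{e^{-t/(1+r_v)}}{1+r_v}.$$

In our unit, $p_v$ therefore switches at time $1+r_v$ and $n_v$ at time $h(r_v)$, where

$$h(r)=(1+r)\big(1-\log_2(1+r)\big).$$

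The gate $n_v$ has resistance 1 and drives a gate $q_v$ with pin capacitance 1. So $q_v$ switches at time $1+h(r_v)$.

We have $h(0)=1$ and $h(1)=0$. On $[0,1]$, we have $-3/2\le h'<0$ and $h''\le-2/3$. Consequently,

$$r+h(r)\ge1+r(1-r)/3. \tag{5}$$

Fix a constant $B\ge2$, to be chosen later. An *output gate* $o$ drives a unit load through a wire of width $y_o\in[1,2]$, resistance $B/y_o$, and area $\alpha_oy_o$. We use the following output gates.

- For each vertex $v$, there is one with input $p_v$ and one with input $q_v$. Both have $\alpha_o=45$.
- For each edge $uv$, there is one with inputs $p_u,q_v$ and one with inputs $q_u,p_v$. Both have $\alpha_o=1$.

Let $W=\sum_o\alpha_o\le93N$. Gate $o$ switches at a time $1+a_o$ with $a_o\in[0,1]$, and its load crosses the threshold at

$$1+a_o+B/y_o. \tag{6}$$

*Step 2—Rounding.* Define

$$\begin{aligned}\Psi(\boldsymbol r)=\sum_o\alpha_oa_o={}&45\sum_v\big(r_v+h(r_v)\big)\\&+\sum_{uv}\big[\max(r_u,h(r_v))+\max(h(r_u),r_v)\big].\end{aligned}$$

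Move one $r_v$ to the nearer of 0 and 1, through a distance $d\le1/2$. By (5), the first term falls by at least $45d/6=15d/2$. The second rises by at most $3(1+3/2)d=15d/2$. Hence rounding all coordinates does not increase $\Psi$.

For a 0–1 vector, an edge contributes 1 if it is cut and 2 otherwise. Thus $\Psi=45N+2m-(\text{size of the cut})$. Let $\Psi^*\le W$ be the value at a maximum cut.

*Step 3—Positive coefficients.* For a small rational $\zeta>0$, give the wire of vertex $v$ a width in $[1,1/\zeta]$, so that $r_v\in[\zeta,1]$. Replace every zero coefficient by $\zeta^2$. The added resistances, capacitances, and areas are $O(\zeta)$ each.

There are finitely many kinds of net. As $\zeta\to0$ along any convergent sequence of values of $r_v$ or $y_o$, the transfer functions converge to the ideal ones. So the step responses converge weakly as distributions. Each ideal distribution has a unique median, so the delays converge. By compactness, the convergence is uniform.

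Given a constant $\eta\in(0,1)$, we can therefore fix $\zeta$, independently of the graph, such that:

- every output crossing time is within $\eta$ of (6);
- the added area is at most $\eta N$;
- the following sizing has delay at most $1+B+\eta$. Take the 0–1 vector of a maximum cut, set $y_o=1+a_o/(B-1)$ for its values $a_o\in\{0,1\}$, and replace each $r_v=0$ by $\zeta$.

Choose $A_0\in[1+B+\eta,\,1+B+2\eta]$, rational in the original time unit. The instance is feasible, and

$$\mathrm{OPT}\le W+\frac{\Psi^*}{B-1}+\eta N\le3W. \tag{7}$$

*Step 4—Recovering a cut.* Suppose that a sizing has delay at most $A_0+\eta$ and area at most $(1+\eta)\mathrm{OPT}$. Then $a_o+B/y_o\le B+4\eta$ for every $o$, which implies $y_o\ge1+(a_o-4\eta)/B$. Its area is thus at least $W+(\Psi(\boldsymbol r)-4\eta W)/B$. Comparing with (7), we get

$$\Psi(\boldsymbol r)\le\Psi^*+W\left(\frac1{B-1}+4\eta(B+1)\right).$$

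For any constant $\delta>0$, we can choose $B$ and then $\eta$ so that the last term is at most $\delta N$. Step 2 then produces a cut of at least $1-4\delta$ times the maximum size. For small enough $\delta$, this is NP-hard.

In our time unit, $1\le\Delta\le3$ for small $\zeta$. So $c=\eta/3$ works, and $A_0/\Delta$ is bounded. To make $\Delta/A_0$ small, replace each output load by a gate with unit pin capacitance that drives a large fixed load. This adds the same constant to every path, which we also add to $A_0$, and it leaves $\Delta$ unchanged. □

The first family shows that no approximation scheme exists for general trees, even if both area and delay may be relaxed. The second shows that the term $5\Delta$ in Theorem 3 is optimal up to its constant, even when the side branches are small relative to the delay bound.

## V. Extensions

### A. Other Objectives and Variables

Theorem 1 concerns every crossing time in the circuit. The problem therefore stays convex if outputs have different deadlines or thresholds, or if delay is minimized under an area bound. Area may be replaced by any posynomial, such as switched capacitance. Threshold voltages may be design variables, since Lemma 2 lets them depend on $\boldsymbol x$.

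A fully symmetric clock tree, with sizes tied within each level, is equivalent to a line. Indeed, $k$ identical subtrees in parallel act as one subtree with resistances divided by $k$ and capacitances multiplied by $k$. Theorem 1 applies to the delay at its leaves.

### B. Timing Yield

Append to $\boldsymbol x$ a vector $\boldsymbol\xi$ of positive random factors that multiply widths, resistances, capacitances, or threshold voltages. Suppose that $\log\boldsymbol\xi$ has a log-concave density that does not depend on the sizes. Correlated lognormal variation is an example.

*Corollary 1:* For the circuits of Theorem 1, the timing yield $\Pr(T(\boldsymbol x,\boldsymbol\xi)\le A_0)$ is g-concave in $(\boldsymbol x,A_0)$.

*Proof:* By Theorem 1, the condition $T\le A_0$ defines a convex set in $(\log\boldsymbol x,\log\boldsymbol\xi,\log A_0)$. Its indicator function times the density of $\log\boldsymbol\xi$ is log-concave. Marginals of log-concave functions are log-concave [17]. □

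Minimizing area subject to a lower bound on the exact timing yield is therefore also a convex program.

## VI. Conclusion

The convexity that makes Elmore sizing tractable is already present in the differential equations of MOS stacks with lumped loads and of linearly driven point-to-point *RC* lines. For such circuits, sizing against a simulator has no spurious local minima. For switch-level circuits with general trees, and unless P = NP, the best additive delay error achievable in polynomial time at near-optimal area is of order $\Delta$.

Our convexity proof does not cover short-circuit current, coupling capacitance, or a nonlinear transistor connected directly to a line with several capacitive nodes. We do not know whether convexity holds in the last case. Our running time bounds are polynomial, but we have not proved a convergence rate for the Lagrangian method or measured its performance.

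## References

[1] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoret. Comput. Sci.*, vol. 237, pp. 123–134, 2000.

[2] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. New York: Holt, Rinehart and Winston, 1975.

[3] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed. Belmont, MA: Athena Scientific, 1999.

[4] R. Bhatia, *Matrix Analysis*. New York: Springer, 1997.

[5] S. P. Boyd, S.-J. Kim, D. D. Patil, and M. A. Horowitz, "Digital circuit optimization via geometric programming," *Oper. Res.*, vol. 53, pp. 899–932, 2005.

[6] C.-P. Chen, C. C. N. Chu, and D. F. Wong, "Fast and exact simultaneous gate and wire sizing by Lagrangian relaxation," *IEEE Trans. Computer-Aided Design*, vol. 18, pp. 1014–1025, 1999.

[7] A. R. Conn *et al.*, "JiffyTune: Circuit optimization using time-domain sensitivities," *IEEE Trans. Computer-Aided Design*, vol. 17, pp. 1292–1309, 1998.

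[8] S. Daboul, N. Hähnle, S. Held, and U. Schorr, "Provably fast and near-optimum gate sizing," *IEEE Trans. Computer-Aided Design*, vol. 37, pp. 3163–3176, 2018.

[9] F. Dartu, N. Menezes, and L. T. Pileggi, "Performance computation for precharacterized CMOS gates with RC loads," *IEEE Trans. Computer-Aided Design*, vol. 15, pp. 544–553, 1996.

[10] J. P. Fishburn and A. E. Dunlop, "TILOS: A posynomial programming approach to transistor sizing," in *Proc. IEEE Int. Conf. Computer-Aided Design*, 1985, pp. 326–328.

[11] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer, 1988.

[12] R. Henstock and A. M. Macbeath, "On the measure of sum-sets (I)," *Proc. London Math. Soc.*, ser. 3, vol. 3, pp. 182–194, 1953.

[13] K. Kasamsetty, M. Ketkar, and S. S. Sapatnekar, "A new class of convex functions for delay modeling and its application to the transistor sizing problem," *IEEE Trans. Computer-Aided Design*, vol. 19, pp. 779–788, 2000.

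[14] M. Keller-Ressel, E. Mayerhofer, and A. G. Smirnov, "On convexity of solutions of ordinary differential equations," arXiv:0910.2195, 2009.

[15] A. W. Marshall and I. Olkin, *Inequalities: Theory of Majorization and Its Applications*. New York: Academic, 1979.

[16] N. Menezes, R. Baldick, and L. T. Pileggi, "A sequential quadratic programming approach to concurrent gate and wire sizing," in *Proc. IEEE Int. Conf. Computer-Aided Design*, 1995, pp. 144–151.

[17] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

[18] J. Rubinstein, P. Penfield, and M. A. Horowitz, "Signal delay in RC tree networks," *IEEE Trans. Computer-Aided Design*, vol. 2, pp. 202–211, 1983.

[19] T. Sakurai and A. R. Newton, "Alpha-power law MOSFET model and its applications to CMOS inverter delay and other formulas," *IEEE J. Solid-State Circuits*, vol. 25, pp. 584–594, 1990.

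[20] S. S. Sapatnekar, V. B. Rao, P. M. Vaidya, and S. M. Kang, "An exact solution to the transistor sizing problem for CMOS circuits using convex optimization," *IEEE Trans. Computer-Aided Design*, vol. 12, pp. 1621–1634, 1993.

[21] H. Shichman and D. A. Hodges, "Modeling and simulation of insulated-gate field-effect transistor switching circuits," *IEEE J. Solid-State Circuits*, vol. 3, pp. 285–289, 1968.

[22] L. Vandenberghe, S. Boyd, and A. El Gamal, "Optimal wire and transistor sizing for circuits with non-tree topology," in *Proc. IEEE/ACM Int. Conf. Computer-Aided Design*, 1997, pp. 252–259.

[23] Y. Yu, "Some stochastic inequalities for weighted sums," *Bernoulli*, vol. 17, pp. 1044–1053, 2011.
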